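\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Dir}{\mathsf{Dir}}
\newcommand{\Res}{\mathsf{Res}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{\LARGE\bf Wasserstein Soft Label Propagation in Every Dimension:\\
Generalization Bounds without Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein propagation predicts a probability distribution at each vertex of a graph or hypergraph from $m$ labeled examples. Gao, Asoodeh, Huang and Evans bounded its generalization error for distributions on the real line and left higher dimensions open. We prove a bound for the same estimator in every dimension $d$. For arbitrary labels supported in a ball, the error is at most $(K/m)^{\min\{1/2,\,2/d\}}$ up to logarithmic factors. Here $K$ is an effective dimension of the hypergraph. Whatever the number of vertices, $K\le 1+2/(\gamma\lambda_1)$, where $\gamma$ is the regularization parameter and $\lambda_1$ is the spectral gap. We assume no regularity of the labels and no lower bound on $\gamma$. For labels with a bounded number of atoms, the rate is $\sqrt{K/m}$ in every dimension. A lower bound shows that the rate $\sqrt{K/m}$ cannot be improved, beyond logarithms, for any $d\ge2$, and that the stability estimate valid on the line is false in the plane. The proof rests on a transport inequality: after smoothing, near-minimizers of the objective are carried along each edge by one common map, up to an error in total variation.
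\end{abstract}

\section{Introduction}
In many learning problems on networks, the quantity attached to a vertex is a probability distribution. Wind velocities at a weather station, colors in an image and locations visited by a user are examples, and each of them is a distribution in two or more dimensions. \emph{Wasserstein propagation} \cite{SRGB14} infers such \emph{soft labels} at unobserved vertices by asking neighboring labels to be close in the optimal transport distance. This paper asks how well the training error of that procedure predicts its error on new data.

Gao, Asoodeh, Huang and Evans \cite{GAHE19} extended the procedure to hypergraphs by means of Wasserstein barycenters \cite{AC11}, wrote it in the Tikhonov form of \cite{BMN04}, and gave the first generalization bound for it. Their main theorem \cite[Theorem 5]{GAHE19} concerns labels on the real line whose quantile functions have a common square-integrable envelope. It requires $m\gamma\lambda_1$ to exceed the largest multiplicity of a vertex in the sample, where $m$ is the sample size, $\gamma$ the regularization parameter and $\lambda_1$ the spectral gap. Under these conditions they show that the estimator is uniformly stable \cite{BE02}, which gives an error of order $m^{-1/2}$ for fixed $\gamma\lambda_1$. The number of vertices $n$ does not appear. This is essential, because $m\ll n$ in semi-supervised learning. They pose the extension to higher-dimensional labels as an open problem.

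Quantile functions make the one-dimensional problem linear. It can therefore be treated with the stability analysis of scalar Laplacian regularization \cite{BMN04,CMPR09}, and the later concentration bounds for stable algorithms \cite{FV19,BKZ20} sharpen the result (Remark~\ref{rem:line}). For $d\ge2$ there is no such linearization, and a single barycenter can already jump under a small change of the data \cite[\S1.2.3]{CDM24}. The closest results we know in this range concern one barycenter, that is, a graph with one vertex. Its empirical version converges in $W_2$ at the rate $m^{-1/2}$ when the optimal maps are suitably bi-Lipschitz \cite{LPRS23}, and at the rate $m^{-1/30}$ when the labels have regular supports and densities bounded above and below \cite{CDM24}. An argument that treats the vertices one at a time pays for their number, and says nothing when $m\le n$. Laplace learning in Wasserstein space \cite{ORST25} is a different problem, in which the distributions are the features. We know of no earlier bound for the estimator of \cite{GAHE19} that is independent of $n$ in any dimension $d\ge2$.

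In this work we prove such a bound in every dimension (Theorem~\ref{thm:main}). For arbitrary labels in the unit ball of $\R^d$, with probability $1-\delta$, the empirical and true risks of the learned map $f_S$ satisfy
\begin{equation}\label{eq:intro}
|R_m(f_S)-R_D(f_S)|\le C_d(\log m)^4\Big(\frac Km\Big)^{\min\{\frac12,\frac2d\}}
+C\sqrt{\frac{\log(8/\delta)}m},
\qquad K\le1+\frac{\Res}{\gamma}\le1+\frac2{\gamma\lambda_1}.
\end{equation}
Here $\Res$ is the largest effective resistance between two vertices, and $K$ is essentially the effective dimension of \emph{scalar} Laplacian regression on the same hypergraph. There is no condition on $\gamma$ or on multiplicities, and the minimizer need be neither unique nor exact. For labels with at most $s$ atoms, in arbitrary positions, the first term becomes $C_d(\log m)^3\sqrt{sK/m}$ in every dimension. Gaussian labels cost only further logarithms (Corollary~\ref{cor:unbounded}).

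The proof studies the set of all near-minimizers of the objective. For targets of nonpositive curvature, a quadrilateral inequality shows that the distance between two near-minimizers of a Dirichlet energy varies slowly \cite{KS93}. Wasserstein space has curvature of the opposite sign. Our substitute is Proposition~\ref{prop:transport}, in which the midpoint of two maps is replaced by a smoothed mixture. Smoothing as a source of competitors is used by Lavenant \cite{Lav19} for harmonic maps into Wasserstein space, and the computation uses the dynamic formulation of transport \cite{BB00}. The inequality allows us to describe a near-minimizer by a few random points for each effective dimension. We turn this description into a risk bound with the empirical transport estimates of \cite{CRLVP20,HSM24} and with chained mutual information \cite{XR17,AAV18}, applied to a double sample as in \cite{SZ20}.

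Section~\ref{sec:lower} gives trees with planar two-point labels on which the expected error is of order at least $\sqrt{K/m}$, up to logarithms. So \eqref{eq:intro} is optimal up to logarithms for $d=2,3,4$, and the bound for a fixed number $s\ge2$ of atoms is optimal in the same sense for all $d\ge2$. We do not prove a matching lower bound for arbitrary labels when $d\ge5$.

\subsection{Notation}
Let $B$ be the closed unit ball of $\R^d$. We write $\cP(N)$ for the Borel probability measures on $N\subset\R^d$, and $\cP_2(\R^d)$ for those with finite second moment. The squared Wasserstein distance $W_2^2(\mu,\nu)$ is the minimum of $\E|X-Y|^2$ over couplings of $X\sim\mu$ and $Y\sim\nu$. Convex combinations and expectations of measures always mean mixtures. We use the following standard facts \cite{Vil09}: $W_2^2$ is jointly convex, it is weakly continuous on $\cP(B)^2$, and it does not increase when both arguments are convolved with one kernel or pushed forward by one $1$-Lipschitz map.

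For a signed measure $\theta$, we write $\theta^\pm$ for its positive and negative parts, $\|\theta\|_1$ for the sum of their masses, and $T_\#\theta$ for its image under a map $T$. Mutual information is denoted by $I(\cdot\,;\cdot)$. The constants $C$ are universal, the constants $C_d$ depend only on $d$, and both may change from line to line. Throughout, $m\ge4$ and $\gamma>0$.

\section{Label Propagation on Graphs and Hypergraphs}
Let $V$ be a set of $n$ vertices and let $D$ be a distribution on $V\times\cP_2(\R^d)$. The training set $S$ consists of $m$ independent draws $z_i=(v_i,\mu_i)$ from $D$. The cost of a map $f:V\to\cP_2(\R^d)$ at $z=(v,\mu)$ is $c(f,z)=W_2^2(f_v,\mu)$, and its risks are
\[
R_m(f)=\frac1m\sum_{i=1}^mc(f,z_i),\qquad R_D(f)=\E_{z\sim D}\,c(f,z).
\]

\subsection{Propagation on Graphs}
Let $G=(V,E)$ be a connected graph with positive edge weights $\omega_{uv}$. The estimator of \cite{GAHE19} minimizes
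\begin{equation}\label{eq:objective}
J_S(f)=R_m(f)+\gamma\,\Dir(f),\qquad
\Dir(f)=\sum_{\{u,v\}\in E}\omega_{uv}W_2^2(f_u,f_v).
\end{equation}
We also put $J_D=R_D+\gamma\,\Dir$. Both objectives are convex.

Suppose the labels lie in $\cP(B)$. Projecting every $f_v$ onto $B$ then increases neither objective, so the infima over $\cP_2(\R^d)^V$ are attained in the compact set $\cP(B)^V$. An \emph{$\eta$-minimizer} is a map $f\in\cP(B)^V$ with $J_S(f)\le\min J_S+\eta$. Learning rules $S\mapsto f_S$ are assumed measurable and may be randomized.

\subsection{Propagation on Hypergraphs}
For a connected hypergraph $H=(V,\mathcal E)$ with positive weights $\omega_E$, the energy in \eqref{eq:objective} is replaced by
\begin{equation}\label{eq:hyper}
\Dir(f)=\sum_{E\in\mathcal E}\omega_E\min_{\nu\in\cP_2(\R^d)}\frac1{|E|}\sum_{v\in E}W_2^2(f_v,\nu),
\end{equation}
as in \cite{GAHE19}. The inner minimum is attained at a barycenter \cite{AC11}. By projection, the barycenter can be taken in $\cP(B)$ when all the $f_v$ are.

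\section{Star Representation and Effective Dimension}
Let $L$ be the Laplacian of $G$. For a hypergraph, let $L$ be the Laplacian of the clique representation, in which the pair $\{u,v\}$ has weight $\sum_{E\supset\{u,v\}}\omega_E|E|^{-2}$. In both cases $\lambda_1$ is the smallest nonzero eigenvalue of $L$, and
\[
\Res=\max_{u,v\in V}(e_u-e_v)^\top L^\dagger(e_u-e_v)\le2/\lambda_1 .
\]
The following quantities are standard in ridge regression \cite{Zha05,AM15}.

\begin{definition}[Leverage and Effective Dimension]
Let $p$ be a probability vector on $V$ and $P=\mathrm{diag}(p)$. The \emph{leverage} of $v$ and the \emph{effective dimension} are
\begin{equation}\label{eq:leverage}
\Lambda_v(p)=\big[(P+\gamma L)^{-1}\big]_{vv}
=\sup_{g\in\R^V\setminus\{0\}}\frac{g(v)^2}{g^\top Pg+\gamma g^\top Lg},
\qquad k(p)=\sum_{v\in V}p_v\Lambda_v(p).
\end{equation}
\end{definition}

\begin{lemma}\label{lem:dimension}
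We have $1\le\Lambda_v(p)\le\min\{1/p_v,\,1+\Res/\gamma\}$, and hence $1\le k(p)\le\min\{n,\,1+\Res/\gamma\}$. If $\hat p$ is the empirical distribution of $2m$ independent draws from $p$, then $k(\hat p)\le3k(p)+\log(1/\delta)$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
A constant $g$ gives $\Lambda_v\ge1$, and $g^\top Pg\ge p_vg(v)^2$ gives $\Lambda_v\le1/p_v$. Averaging the inequality $|g(v)|\le|g(u)|+(\Res\,g^\top Lg)^{1/2}$ over $u\sim p$ and applying Cauchy--Schwarz gives $\Lambda_v\le1+\Res/\gamma$.

The function $A\mapsto\tr[A(A+\gamma L)^{-1}]=n-\gamma\tr[L(A+\gamma L)^{-1}]$ is nondecreasing in the semidefinite order. If $v_1,\dots,v_{2m}$ are the draws and $\hat P=\mathrm{diag}(\hat p)$, it follows that
\[
k(\hat p)\le\tr\big[(P+\hat P)(P+\hat P+\gamma L)^{-1}\big]
\le k(p)+\sum_{i=1}^{2m}\min\Big\{1,\frac{\Lambda_{v_i}(p)}{2m}\Big\}.
\]
The summands are independent, lie in $[0,1]$ and have total mean at most $k(p)$. The exponential of their sum therefore has mean at most $e^{(e-1)k(p)}$, and Markov's inequality finishes the proof.
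\end{proof}

The reduction of \eqref{eq:hyper} to the clique representation in \cite{GAHE19} relies on quantile functions. The star representation \cite{ABB06} is exact in every dimension. It is the bipartite graph $G_H^\star$ on $V\cup\mathcal E$ that joins each $E$ to each $v\in E$ with weight $\omega_E/|E|$.

\begin{proposition}\label{prop:star}
The energy \eqref{eq:hyper} of $f$ is the least graph energy of an extension of $f$ to $G_H^\star$. In particular, minimizers and $\eta$-minimizers on $H$ extend to such maps on $G_H^\star$. For $p$ supported on $V$ and $v\in V$, the leverage $\Lambda_v(p)$ is the same on $G_H^\star$ as on the clique representation.
\end{proposition}
\begin{proof}
The best extension places a barycenter at each vertex $E$. The last claim follows from the variational formula in \eqref{eq:leverage} and the identity
\[
\min_{x\in\R}\frac1{|E|}\sum_{v\in E}(g(v)-x)^2=\frac1{|E|^2}\sum_{\{u,v\}\subset E}(g(u)-g(v))^2.\qedhere
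\]
\end{proof}

It is therefore enough to argue on graphs. We also record a maximum principle. Versions of it appear in \cite{GAHE19} for labels on the line and in \cite{Lav19} for continuous domains.

\begin{lemma}[Maximum Principle]\label{lem:max}
Let $f$ minimize $J_S$ over $\cP_2(\R^d)^V$, and let $\varphi$ be convex with at most quadratic growth. Then $\int\varphi\dd f_v\le\max_i\int\varphi\dd\mu_i$ for every $v$.
\end{lemma}
\begin{proof}
The measure $f_v$ minimizes $\sum_la_lW_2^2(\cdot,\nu_l)$, where the $\nu_l$ are the values of $f$ at the neighbors of $v$ and the training labels at $v$, and the $a_l$ are positive with sum one. Glue optimal couplings of $X\sim f_v$ with $X_l\sim\nu_l$, and put $\bar X=\sum_la_lX_l$. Then
\[
\sum_la_l\E|X-X_l|^2=\E|X-\bar X|^2+\sum_la_l\E|\bar X-X_l|^2,
\]
so minimality forces $X=\bar X$. Jensen's inequality gives $\int\varphi\dd f_v\le\sum_la_l\int\varphi\dd\nu_l$. If the claim failed, a vertex maximizing $\int\varphi\dd f_v$ would carry no training label, and all its neighbors would be maximizers too. By connectivity no vertex would carry a label, which is a contradiction.
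\end{proof}

Taking $\varphi(x)=(|x|-1)_+$ shows that, for labels in $\cP(B)$, every exact minimizer is a $0$-minimizer in our sense.

\section{Generalization Bounds in Arbitrary Dimension}
We first specify the model classes and prove the transport inequality. We then use it to bound the Rademacher complexity of the set of near-minimizers, and deduce the main theorem.

\subsection{Model Classes}
Fix $\mu\in\cP(B)$. Consider the pairs $(\psi,g)$ in which $g$ is continuous on $\supp\mu$ and
\[
\psi(x)=\min_{y\in\supp\mu}\{|x-y|^2-g(y)\},\qquad\psi(0)=0.
\]
Each such $\psi$ equals $|x|^2-2\varphi(x)$ for a convex $1$-Lipschitz function $\varphi$ with $\varphi(0)=0$. Thus $|\psi|\le8$ on $2B$, and also $g\le1$. For a finite signed measure $\theta$ on $2B$, put
\[
\|\theta\|_\mu=\sup_\psi\Big|\int\psi\dd\theta\Big|,\qquad
\ell_\mu(\theta)=\sup_{(\psi,g)}\Big\{\int\psi\dd\theta+\int g\dd\mu\Big\}.
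\]
Kantorovich duality \cite[Theorem 5.10]{Vil09} and the definitions give
\begin{equation}\label{eq:dual}
\ell_\mu(\nu)=W_2^2(\nu,\mu)\ \text{ for }\nu\in\cP(2B),\qquad
|\ell_\mu(\theta)-\ell_\mu(\theta')|\le\|\theta-\theta'\|_\mu\le8\|\theta-\theta'\|_1 .
\end{equation}

\begin{definition}[Sampling Class]
Let $\Gamma\ge1$ and $0<\alpha\le1/2$. The class $\cM(\Gamma,\alpha)$ consists of all $\mu\in\cP(B)$ such that $\E\|\nu_l-\nu\|_\mu^2\le\Gamma^2l^{-2\alpha}$ for every $\nu\in\cP(2B)$ and every $l\ge1$. Here $\nu_l$ is the empirical measure of $l$ independent draws from $\nu$.
\end{definition}

Every label in $\cP(B)$ belongs to such a class. The next lemma follows the argument of \cite[Theorem 2]{CRLVP20} and, for discrete labels, of \cite{HSM24}.

\begin{lemma}\label{lem:classes}
If $d\ne4$, then $\cP(B)=\cM(C_d,\min\{1/2,2/d\})$. If $d=4$, then $\cP(B)=\cM(C/\vartheta,1/2-\vartheta)$ for all $0<\vartheta\le1/4$. In every dimension, a measure supported on at most $s$ points of $B$ belongs to $\cM(C\sqrt s,1/2)$.
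\end{lemma}
\begin{proof}
Let $\mathcal H(t)$ be the logarithm of the $t$-covering number of the functions $\psi$ in the uniform norm on $2B$. Symmetrization and Dudley's bound \cite[Chapters 4 and 5]{Wai19} give
\[
\E\|\nu_l-\nu\|_\mu\le C\inf_{0<\tau\le1}\Big\{\tau+l^{-1/2}\int_\tau^{16}\sqrt{1+\mathcal H(t)}\dd t\Big\}.
\]
By the Efron--Stein inequality, the variance of $\|\nu_l-\nu\|_\mu$ is at most $C/l$.

Bronshtein's theorem \cite{Bro76} states that the convex $1$-Lipschitz functions on $[-2,2]^d$ vanishing at the origin have uniform $t$-entropy at most $C_dt^{-d/2}$. The mean is thus at most $C_dl^{-\min\{1/2,2/d\}}$ for $d\ne4$. For $d=4$ it is at most $Cl^{-1/2}\log(el)\le C\vartheta^{-1}l^{\vartheta-1/2}$.

If $\supp\mu=\{y_1,\dots,y_s\}$, then $\varphi(x)=\max_j(x\cdot y_j-\beta_j)$ with $\min_j\beta_j=0$. Replacing each $\beta_j$ by $\min\{\beta_j,4\}$ does not change $\varphi$ on $2B$. Hence $\mathcal H(t)\le s\log(C/t)$, and the mean is at most $C\sqrt{s/l}$.
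\end{proof}

\begin{lemma}[Poisson Sampling]\label{lem:poisson}
Let $\mu\in\cM(\Gamma,\alpha)$, let $\theta$ be a nonnegative measure on $2B$ of mass $a$, and let $\Xi$ be a Poisson process of intensity $\lambda\theta$, where $\lambda>0$. Then
\[
\E\|\lambda^{-1}\Xi-\theta\|_\mu^2\le C\Gamma^2\big(a/\lambda+a^{2-2\alpha}\lambda^{-2\alpha}\big).
\]
\end{lemma}
\begin{proof}
We may assume $a>0$. Let $N$ be the number of points, and write $\Xi-\lambda\theta=(\Xi-N\theta/a)+(N-\lambda a)\theta/a$. Conditioning on $N$ gives
\[
\E\|\Xi-\lambda\theta\|_\mu^2\le2\Gamma^2\,\E N^{2-2\alpha}+128\lambda a.
\]
By concavity, $\E N^{2-2\alpha}=\lambda a\,\E(N+1)^{1-2\alpha}\le\lambda a+(\lambda a)^{2-2\alpha}$.
\end{proof}

\subsection{A Common Transport Map}
Let $Z$ have density $\kappa(z)\propto\exp(-\sqrt{1+|z|^2})$ on $\R^d$, and put $\varsigma=\E|Z|^2$, which depends only on $d$. Let $\kappa_\sigma$ be the density of $\sigma Z$, and let $Q_\sigma\mu=\mu*\kappa_\sigma$. We choose this kernel because $|\nabla\log\kappa_\sigma|\le1/\sigma$.

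Mixing and smoothing both decrease $W_2^2$. The next result says that when the total decrease is small, one map transports all components of the mixture almost correctly.

\begin{proposition}[Common Transport]\label{prop:transport}
Let $\xi$ be a random variable with finitely many values, let $\mu_0^\xi,\mu_1^\xi\in\cP(B)$, and let $\sigma>0$. There is a homeomorphism $T$ of $\R^d$, not depending on the value of $\xi$, such that
\begin{equation}\label{eq:transport}
W_2^2\big(Q_\sigma\E\mu_0^\xi,\,Q_\sigma\E\mu_1^\xi\big)
+\sigma^2\,\E\big\|T_\#Q_\sigma\mu_0^\xi-Q_\sigma\mu_1^\xi\big\|_1^2
\le\E\,W_2^2(\mu_0^\xi,\mu_1^\xi).
\end{equation}
\end{proposition}
\begin{proof}
Given $\xi$, let $(X_0,X_1)$ be an optimal coupling of $\mu_0^\xi$ and $\mu_1^\xi$. Let $Z$ be independent of $(\xi,X_0,X_1)$. For $t\in[0,1]$, put
\[
U=X_1-X_0,\qquad X_t=X_0+tU,\qquad Y_t=X_t+\sigma Z.
\]
Let $\rho_t^\xi(y)=\E[\kappa_\sigma(y-X_t)\mid\xi]$ and $\rho_t=\E\rho_t^\xi$ be the conditional and unconditional densities of $Y_t$. They are smooth and positive. The vector field
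\[
w_t(y)=\E[U\mid Y_t=y]=\E[U\kappa_\sigma(y-X_t)]/\rho_t(y)
\]
is smooth and bounded by $2$, so it generates a flow of diffeomorphisms $T_t$ with $T_0=\mathrm{id}$. Differentiating $\rho_t$ gives $\partial_t\rho_t+\mathrm{div}(\rho_tw_t)=0$, and hence $(T_t)_\#\rho_0=\rho_t$. Take $T=T_1$. The coupling induced by $T$ shows that
\begin{equation}\label{eq:kinetic}
W_2^2(\rho_0,\rho_1)\le\int_0^1\E|w_t(Y_t)|^2\dd t.
\end{equation}

We now follow the ratio $q_t^\xi=\rho_t^\xi/\rho_t$ along the flow. With $\mathrm D_t=\partial_t+w_t\cdot\nabla$, we have
\[
\mathrm D_t\,\kappa_\sigma(y-X_t)=\kappa_\sigma(y-X_t)\,(w_t(y)-U)\cdot\nabla\log\kappa_\sigma(y-X_t).
\]
Put $A_t=(w_t(Y_t)-U)\cdot(\nabla\log\kappa_\sigma)(\sigma Z)$. Bayes' formula gives
\[
(\mathrm D_t\log q_t^\xi)(Y_t)=\E[A_t\mid Y_t,\xi]-\E[A_t\mid Y_t].
\]
The right side is an orthogonal projection of $A_t$ in $L^2$. Its second moment is therefore at most $\E A_t^2\le\sigma^{-2}\E|U-w_t(Y_t)|^2$.

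The measure $T_\#\rho_0^\xi$ has density $q_0^\xi\circ T^{-1}$ with respect to $\rho_1$. Consequently
\begin{align*}
\|T_\#\rho_0^\xi-\rho_1^\xi\|_1
&=\int|q_1^\xi(T(y))-q_0^\xi(y)|\,\rho_0(y)\dd y\\
&\le\int_0^1\!\!\int|\mathrm D_tq_t^\xi|\,\rho_t\dd y\dd t
=\int_0^1\E\big[\,|(\mathrm D_t\log q_t^\xi)(Y_t)|\;\big|\;\xi\big]\dd t.
\end{align*}
Squaring and averaging over $\xi$, we obtain
\[
\sigma^2\,\E\|T_\#\rho_0^\xi-\rho_1^\xi\|_1^2\le\int_0^1\E|U-w_t(Y_t)|^2\dd t.
\]
Add \eqref{eq:kinetic}, and use $\E|w_t(Y_t)|^2+\E|U-w_t(Y_t)|^2=\E|U|^2=\E W_2^2(\mu_0^\xi,\mu_1^\xi)$.
\end{proof}

\subsection{The Complexity of Near-Minimizers}
In this subsection we fix a graph and $2m$ examples $z_i=(v_i,\mu_i)$ with $\mu_i\in\cM(\Gamma,\alpha)$. Let $\hat p$ be the empirical distribution of the $v_i$, and write $\Lambda_v=\Lambda_v(\hat p)$ and $k=k(\hat p)$. Put
\[
\bar R(f)=\frac1{2m}\sum_{i=1}^{2m}c(f,z_i),\qquad
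\bar J=\bar R+\gamma\,\Dir,\qquad
\cN_\epsilon=\{f\in\cP(B)^V:\bar J(f)\le\min\bar J+\epsilon\}.
\]
Let $\pi$ be the Euclidean projection onto $2B$. Smoothing at scale $\sigma$ can change the costs of a general map by an amount of order $\sigma$. For a near-minimizer the average change is much smaller.

\begin{lemma}[Smoothing Error]\label{lem:smoothing}
If $f\in\cN_\epsilon$ and $0<\sigma\le\sqrt\epsilon$, then
\[
\frac1{2m}\sum_{i=1}^{2m}\big|W_2^2(\pi_\#Q_\sigma f_{v_i},\mu_i)-c(f,z_i)\big|
\le(1+4\varsigma)\,\sigma\sqrt\epsilon .
\]
\end{lemma}
\begin{proof}
For $s\ge0$, let $\chi_i(s)=c(f,z_i)+\varsigma s^2-W_2^2(Q_sf_{v_i},\mu_i)$. By gluing,
\[
W_2^2(Q_sf_{v_i},\mu_i)=\inf\E|X+sZ-Y|^2
=\varsigma s^2+\inf\big\{\E|X-Y|^2-2s\,\E[Z\cdot Y]\big\},
\]
where the infimum is over couplings of $(X,Z)\sim f_{v_i}\otimes\kappa$ with $Y\sim\mu_i$. Hence $\chi_i$ is convex and $\chi_i(0)=0$. Taking $Z$ independent of an optimal pair $(X,Y)$ shows that $\chi_i\ge0$.

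Let $\bar\chi$ be the average of the $\chi_i$. Since $\Dir(Q_sf)\le\Dir(f)$,
\[
\min\bar J\le\bar J(Q_sf)\le\bar J(f)+\varsigma s^2-\bar\chi(s).
\]
Thus $\bar\chi(\sqrt\epsilon)\le(1+\varsigma)\epsilon$, and convexity gives $\bar\chi(\sigma)\le(1+\varsigma)\sigma\sqrt\epsilon$. Smoothing therefore changes the costs by at most $(1+\varsigma)\sigma\sqrt\epsilon+\varsigma\sigma^2$ on average.

It remains to account for $\pi$. For $|y|\le1$ we have
\[
0\le|x-y|^2-|\pi(x)-y|^2\le(|x|-2)_+(|x|+4).
\]
If $|x|\le1+t$, the right side is at most $(t-1)_+(t+5)\le2t^2$. Taking $t=\sigma|Z|$, we see that the projection changes each cost by at most $2\varsigma\sigma^2$.
\end{proof}

Now let $f^\xi$ be a random element of $\cN_\epsilon$, where $\xi$ takes finitely many values, and put $\nu_v^\xi=Q_\sigma f_v^\xi$. Define
\[
\sd(u,v)=\inf_T\big(\E\|T_\#\nu_u^\xi-\nu_v^\xi\|_1^2\big)^{1/2},
\]
where $T$ ranges over the nonrandom homeomorphisms of $\R^d$. These form a group and preserve $\|\cdot\|_1$. So $\sd$ is a nonrandom pseudometric on $V$, bounded by $2$.

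\begin{lemma}[Packing]\label{lem:packing}
If the vertices of $V'\subset V$ are at pairwise $\sd$-distance greater than $r>0$, then
\[
\sum_{u\in V'}\frac{r^2}{\Lambda_u}\le r^2+8\Big(\varsigma+\frac\epsilon{\sigma^2}\Big).
\]
\end{lemma}
\begin{proof}
Let $\bar f_v=Q_\sigma\E f_v^\xi$. Convexity and the addition of independent noise give $\bar R(\bar f)\le\E\bar R(f^\xi)+\varsigma\sigma^2$. Also $\bar J(\bar f)\ge\min\bar J\ge\E\bar J(f^\xi)-\epsilon$. Summing \eqref{eq:transport} over the edges, we obtain
\begin{equation}\label{eq:energy}
\sigma^2\gamma\sum_{\{u,v\}\in E}\omega_{uv}\,\sd(u,v)^2
\le\gamma\,\E\,\Dir(f^\xi)-\gamma\,\Dir(\bar f)\le\epsilon+\varsigma\sigma^2 .
\end{equation}
The functions $g_u=(r/2-\sd(\cdot,u))_+$, $u\in V'$, are $1$-Lipschitz for $\sd$ and have disjoint supports. Each edge meets at most two of these supports. By \eqref{eq:leverage} and \eqref{eq:energy},
\[
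\sum_{u\in V'}\frac{(r/2)^2}{\Lambda_u}
\le\sum_{u\in V'}\big(g_u^\top\hat Pg_u+\gamma g_u^\top Lg_u\big)
\le\frac{r^2}4+2\Big(\varsigma+\frac\epsilon{\sigma^2}\Big).\qedhere
\]
\end{proof}

When $\sigma$ is a small multiple of $\sqrt\epsilon$, the smoothing error is a small multiple of $\epsilon$ and the packing bound is a constant. The next proposition uses both facts.

\begin{proposition}[Local Rademacher Complexity]\label{prop:rademacher}
Let $\xi$ be uniform on $\{-1,1\}^m$, and put $\Delta_i(f)=c(f,z_i)-c(f,z_{m+i})$ for $i\le m$. For every $\epsilon\in[1/m,4]$,
\begin{equation}\label{eq:rademacher}
\E\sup_{f\in\cN_\epsilon}\frac1m\langle\xi,\Delta(f)\rangle
\le\frac\epsilon4+C_d\,\Gamma(\log m)^3\Big(\frac km\Big)^\alpha .
\end{equation}
\end{proposition}
\begin{proof}
For each $\xi$, let $f^\xi$ attain the supremum. Set $\sigma=\sqrt\epsilon/(8+32\varsigma)$, and define $\nu_v^\xi$ and $\sd$ as above. Put
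\[
\tilde c_i=W_2^2(\pi_\#\nu_{v_i}^\xi,\mu_i)\in[0,9],\qquad
\tilde\Delta_i=\tilde c_i-\tilde c_{m+i}.
\]
By Lemma~\ref{lem:smoothing}, the left side of \eqref{eq:rademacher} is at most $\epsilon/4+\frac1m\E\langle\xi,\tilde\Delta\rangle$. We bound the last term by estimating $\tilde\Delta$ from random observations that carry little information about $\xi$.

\emph{Step 1: A multiscale decomposition.}
Let $j_*=\lceil\log_2m\rceil$ and $r_j=2^{1-j}$, so that $r_{j_*+1}\le1/m\le r_{j_*}$. Start from the set $V_{j_*+1}=\{v_1,\dots,v_{2m}\}$. For $j=j_*,\dots,0$, scan $V_{j+1}$ in nondecreasing order of leverage, and keep a vertex if its $\sd$-distance from every vertex kept so far exceeds $r_j$. Call the resulting set $V_j$. Then $V_0$ is a single vertex. Each $u\in V_{j+1}$ has a \emph{parent} $u'\in V_j$, possibly itself, with $\sd(u,u')\le r_j$ and $\Lambda_{u'}\le\Lambda_u$. Lemma~\ref{lem:packing} gives
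\begin{equation}\label{eq:budget}
\sum_{u\in V_j}r_j^2/\Lambda_u\le C_d\qquad(0\le j\le j_*).
\end{equation}

For $u\in V_0$, put $\theta_{0,u}=\nu_u^\xi$ and $T_{0,u}=\mathrm{id}$. For $j\ge1$ and $u\in V_j$ with parent $u'$, put
\[
\theta_{j,u}=\nu_u^\xi-(T_{j,u})_\#\nu_{u'}^\xi .
\]
Since $\sd(u,u')\le2r_j$, the nonrandom homeomorphisms $T_{j,u}$ can be chosen so that
\begin{equation}\label{eq:increments}
\E\|\theta_{j,u}\|_1^2\le9r_j^2\qquad(0\le j\le j_*+1).
\end{equation}
Let $u_{i,j}\in V_j$ be the ancestor of $v_i$ at level $j$. Iterating the definition of $\theta_{j,u}$ gives
\begin{equation}\label{eq:telescope}
\nu_{v_i}^\xi=\sum_{j=0}^{j_*+1}(\Theta_{i,j})_\#\theta_{j,u_{i,j}},
\end{equation}
where $\Theta_{i,j_*+1}=\mathrm{id}$ and $\Theta_{i,j-1}=\Theta_{i,j}\circ T_{j,u_{i,j}}$. Neither the ancestors nor the maps $\Theta_{i,j}$ depend on the value of $\xi$.

\emph{Step 2: Random observations.}
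Let $t\in\{1,2,4,\dots,2^{j_*}\}$. For $j\le j_*$ and $u\in V_j$, put $\lambda_{t,j,u}=tr_j/\Lambda_u$. Given $\xi$, let $\Xi^\pm_{t,j,u}$ be Poisson processes of intensities $\lambda_{t,j,u}\theta_{j,u}^\pm$, independent over all indices and signs. Let $O_t$ be the collection of the processes with first index $t$. We claim that
\begin{equation}\label{eq:information}
I(\xi;O_t)\le C_d\,t(\log m)^2 .
\end{equation}

Let $\Omega$ be the measure with density $y\mapsto\sup_{x\in B}\kappa_\sigma(y-x)$, and let $M_\sigma$ be its mass. The ball $B$ has a $\sigma$-net of at most $(3/\sigma)^d$ points, and $\log\kappa_\sigma$ is $(1/\sigma)$-Lipschitz. So $1\le M_\sigma\le e(3/\sigma)^d$. Since $\epsilon\ge1/m$, this gives $\log(mM_\sigma)\le C_d\log m$.

Every $\nu_u^\xi$ is dominated by $\Omega$. Hence $\theta_{j,u}^+\le\Omega^+:=\Omega$ and $\theta_{j,u}^-\le\Omega^-:=(T_{j,u})_\#\Omega$. Abbreviate $\lambda=\lambda_{t,j,u}$, and compare $\Xi^\pm_{t,j,u}$ with a Poisson process of nonrandom intensity $\lambda r_j\Omega^\pm/M_\sigma$. The relative entropy between Poisson processes of finite intensities $\iota\ll\iota'$ is
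\[
\int\log\frac{\mathrm d\iota}{\mathrm d\iota'}\dd\iota-\|\iota\|_1+\|\iota'\|_1 .
\]
In our case the density ratio is at most $M_\sigma/r_j\le mM_\sigma$. By \eqref{eq:increments}, the relative entropies for the two signs have total expectation at most
\[
3\lambda r_j\log(mM_\sigma)+2\lambda r_j\le C_d\,t(\log m)\,r_j^2/\Lambda_u .
\]
The information $I(\xi;O_t)$ is at most the expected relative entropy of the conditional law of $O_t$ from any fixed law. Summing over $u$ and $j$ with \eqref{eq:budget} proves \eqref{eq:information}.

\emph{Step 3: Estimating the costs.}
Let $\hat\theta_{t,j,u}=(\Xi^+_{t,j,u}-\Xi^-_{t,j,u})/\lambda_{t,j,u}$, and let $\hat c_i^{\,t}$ be the point of $[0,9]$ nearest to
\[
\ell_{\mu_i}\Big(\sum_{j=0}^{j_*}(\pi\circ\Theta_{i,j})_\#\hat\theta_{t,j,u_{i,j}}\Big).
\]
This is a function of $O_t$ alone. Fix $i$ and $j\le j_*$, and write $u=u_{i,j}$, $\lambda=\lambda_{t,j,u}$ and $x=\Lambda_{v_i}/t$. The image of a Poisson process under a map is again a Poisson process. We may thus apply Lemma~\ref{lem:poisson} to each sign, conditionally on $\xi$. Averaging over $\xi$ with \eqref{eq:increments} gives
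\begin{align*}
\E\big\|(\pi\circ\Theta_{i,j})_\#(\hat\theta_{t,j,u}-\theta_{j,u})\big\|_{\mu_i}^2
&\le C\Gamma^2\big(r_j/\lambda+r_j^{2-2\alpha}\lambda^{-2\alpha}\big)\\
&=C\Gamma^2\big(\Lambda_u/t+r_j^{2-4\alpha}(\Lambda_u/t)^{2\alpha}\big)
\le C\Gamma^2(x+x^{2\alpha}).
\end{align*}
The last step uses $\alpha\le1/2$, $r_j\le2$ and $\Lambda_u\le\Lambda_{v_i}$.

The estimator omits the term $j=j_*+1$ of \eqref{eq:telescope}. By \eqref{eq:dual} and \eqref{eq:increments}, the projection of that term has mean squared seminorm at most $C/m^2\le Cx$. Now \eqref{eq:dual} and Minkowski's inequality give
\[
\E(\hat c_i^{\,t}-\tilde c_i)^2\le\min\big\{81,\ C\Gamma^2(\log m)^2(x+x^{2\alpha})\big\}
\le C\Gamma^2(\log m)^2x^{2\alpha}.
\]
Put $\hat\Delta_i^t=\hat c_i^{\,t}-\hat c_{m+i}^{\,t}$. The average of the $\Lambda_{v_i}$ is $k$, so Jensen's inequality yields
\begin{equation}\label{eq:accuracy}
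\Big(\frac1m\E|\hat\Delta^t-\tilde\Delta|^2\Big)^{1/2}\le C\Gamma(\log m)(k/t)^\alpha .
\end{equation}
Set $\hat\Delta^{1/2}=0$ and let $O_{1/2}$ be constant. Since $k\ge1$, both \eqref{eq:information} and \eqref{eq:accuracy} also hold for $t=1/2$.

\emph{Step 4: Chaining.}
For any random variable $O$, Pinsker's inequality and the independence of the signs give
\[
\sum_i\E\big(\E[\xi_i\mid O]\big)^2\le2\sum_iI(\xi_i;O)\le2I(\xi;O).
\]
By Cauchy--Schwarz, $\E\langle\xi,F(O)\rangle\le\big(2I(\xi;O)\,\E|F(O)|^2\big)^{1/2}$ for every $\R^m$-valued function $F$. Apply this with $O=(O_t,O_{t/2})$. Conditional independence gives $I(\xi;O)\le I(\xi;O_t)+I(\xi;O_{t/2})$. So \eqref{eq:information} and \eqref{eq:accuracy} imply
\[
\frac1m\E\langle\xi,\hat\Delta^t-\hat\Delta^{t/2}\rangle
\le C_d\Gamma(\log m)^2\sqrt{\frac tm}\,\Big(\frac kt\Big)^\alpha
\le C_d\Gamma(\log m)^2\Big(\frac km\Big)^\alpha,
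\]
because $t\le2m$ and $\alpha\le1/2$. Sum this over the $j_*+1$ values of $t$. For $t=2^{j_*}\ge m$, the remainder $\frac1m\E\langle\xi,\tilde\Delta-\hat\Delta^t\rangle$ is at most $C\Gamma(\log m)(k/m)^\alpha$ by \eqref{eq:accuracy}. This proves \eqref{eq:rademacher}.
\end{proof}

\subsection{The Generalization Bound}
It remains to show that the learned map is a near-minimizer for a double sample. This follows from the usual localization argument for convex objectives.

\begin{theorem}[Generalization Error in Arbitrary Dimension]\label{thm:main}
Consider any connected weighted graph or hypergraph and any $\gamma>0$. Let $D$ have vertex marginal $p$, and suppose its labels lie in $\cM(\Gamma,\alpha)$ almost surely. Let $\eta\ge0$, and let $f_S$ be an $\eta$-minimizer of $J_S$. For $\delta\in(0,1)$, put
\[
K=\min\Big\{n,\ 1+\frac\Res\gamma,\ 3k(p)+\log\frac4\delta\Big\}\le1+\frac2{\gamma\lambda_1}.
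\]
With probability at least $1-\delta$, both $|R_m(f_S)-R_D(f_S)|$ and $J_D(f_S)-\min J_D$ are at most
\begin{equation}\label{eq:main}
C_d\,\Gamma(\log m)^3\Big(\frac Km\Big)^\alpha+C\sqrt{\frac{\log(8/\delta)}m}+C\eta .
\end{equation}
In particular, for arbitrary labels in $\cP(B)$ the first term may be taken to be
\[
C_d\cdot
\begin{cases}
(\log m)^3\sqrt{K/m},&d\le3,\\
(\log m)^4\sqrt{K/m},&d=4,\\
(\log m)^3(K/m)^{2/d},&d\ge5.
\end{cases}
\]
If each label is supported on at most $s$ points of $B$, it may be taken to be $C_d(\log m)^3\sqrt{sK/m}$ for every $d$.
\end{theorem}
\begin{proof}
Draw $z_1,\dots,z_{2m}$ independently from $D$, together with independent uniform signs $\xi_1,\dots,\xi_m$. Let the $i$th example of $S$ be $z_i$ if $\xi_i=1$, and $z_{m+i}$ otherwise. The remaining examples form a sample $S'$, with empirical risk $R_m'$. The samples $S$ and $S'$ are independent with law $D^m$, and
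\begin{equation}\label{eq:split}
R_m=\bar R+\frac1{2m}\langle\xi,\Delta\rangle,\qquad
R_m'=\bar R-\frac1{2m}\langle\xi,\Delta\rangle .
\end{equation}
By Lemma~\ref{lem:dimension}, $k(\hat p)\le K$ except with probability $\delta/4$. For a hypergraph we now pass to the star representation. By Proposition~\ref{prop:star}, this changes neither $k(\hat p)$ nor the risks.

Let $a$ be the second term of \eqref{eq:rademacher} with $K$ in place of $k$. Put
\[
\zeta=\sqrt{\log(8/\delta)/m},\qquad\epsilon=4(a+6\zeta+\eta)\ge1/m.
\]
We first show that $|R_m(f_S)-R_m'(f_S)|\le\epsilon$ with probability at least $1-\delta/2$. Costs lie in $[0,4]$, so we may assume $\epsilon\le4$.

Condition on examples $z_1,\dots,z_{2m}$ with $k(\hat p)\le K$. Changing one sign changes the supremum in \eqref{eq:rademacher} by at most $8/m$. We apply Proposition~\ref{prop:rademacher} and McDiarmid's inequality to $\xi$ and to $-\xi$. Except with probability $\delta/4$, they give
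\begin{equation}\label{eq:local}
\sup_{f\in\cN_\epsilon}\frac1m|\langle\xi,\Delta(f)\rangle|\le\frac\epsilon4+a+6\zeta\le\frac\epsilon2 .
\end{equation}
On this event, $|J_S-\bar J|\le\epsilon/4$ on $\cN_\epsilon$.

Let $f^*\in\cP(B)^V$ minimize $\bar J$, and suppose that $f_S\notin\cN_\epsilon$. By continuity, some mixture $f$ of $f^*$ and $f_S$ has $\bar J(f)=\bar J(f^*)+\epsilon$. By convexity, $J_S(f)\le J_S(f^*)+\eta$. Both $f$ and $f^*$ lie in $\cN_\epsilon$, so
\[
\epsilon=\bar J(f)-\bar J(f^*)\le\epsilon/2+\eta\le3\epsilon/4,
\]
a contradiction. Thus $f_S\in\cN_\epsilon$, and \eqref{eq:split} and \eqref{eq:local} give $|R_m(f_S)-R_m'(f_S)|\le\epsilon/2$.

The map $f_S$ is independent of $S'$. Hoeffding's inequality therefore gives $|R_m'(f_S)-R_D(f_S)|\le3\zeta$ except with probability $\delta/4$. Hence $|R_m(f_S)-R_D(f_S)|\le\epsilon+3\zeta$.

Finally, let $f^D\in\cP(B)^V$ minimize $J_D$. Except with probability $\delta/4$, we have $J_S(f^D)\le J_D(f^D)+3\zeta$, and then
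\[
J_D(f_S)\le J_S(f_S)+\epsilon+3\zeta\le J_D(f^D)+\eta+\epsilon+6\zeta .
\]
This proves \eqref{eq:main}. The special cases follow from Lemma~\ref{lem:classes}, with $\vartheta=1/(4\log m)$ when $d=4$.
\end{proof}

Because the theorem allows approximate minimizers, it extends to unbounded labels by truncation.

\begin{corollary}[Unbounded Labels]\label{cor:unbounded}
Let $r>0$, and suppose that the labels satisfy $\int|x|^2\dd\mu\le M^2$ and $\int(|x|-r)_+^2\dd\mu\le\tau^2$ almost surely. Let $f_S$ minimize $J_S$ over $\cP_2(\R^d)^V$. With probability at least $1-\delta$,
\[
|R_m(f_S)-R_D(f_S)|\le
r^2\Big[C_d(\log m)^4\Big(\frac Km\Big)^{\min\{\frac12,\frac2d\}}
+C\sqrt{\frac{\log(8/\delta)}m}\,\Big]+CM\tau .
\]
\end{corollary}
\begin{proof}
Let a prime denote projection onto $rB$, and let $J_S'$ be the objective with projected labels. By Lemma~\ref{lem:max}, every value of $f_S$ satisfies the same two moment bounds as the labels. Projecting both $f_S$ and the label therefore changes each cost by at most $4M\cdot2\tau$.

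Let $g$ minimize $J_S'$. Its values have second moments at most $M^2$, again by Lemma~\ref{lem:max}. So
\[
J_S'(f_S')\le J_S(f_S)\le J_S(g)\le J_S'(g)+4M\tau .
\]
After rescaling by $r$, apply Theorem~\ref{thm:main} with $\eta=4M\tau/r^2$ to $f_S'$, viewed as a randomized function of the projected sample.
\end{proof}

For Gaussian labels with bounded means and covariances, one can take $r=O(\sqrt{\log m})$ and $\tau=1/m$. This includes the two- and three-dimensional labels used in the experiments of \cite{GAHE19}.

\begin{remark}[The real line]\label{rem:line}
For $d=1$, stability is the sharper tool. The usual ridge regression argument (compare \cite{BE02,CMPR09}) removes the multiplicity and envelope conditions of \cite{GAHE19}, and we include it for comparison. Assume only that $\int x^2\dd\mu\le M^2$ for all labels.

Let $y_i\in L^2[0,1]$ be the quantile function of $\mu_i$, and let $P_S$ be the diagonal matrix of vertex frequencies in $S$. In terms of quantile functions, $J_S$ is quadratic, with unconstrained minimizer
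\[
\Phi=(P_S+\gamma L)^{-1}\frac1m\sum_ie_{v_i}y_i .
\]
The matrix $P_S+\gamma L$ is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. The inverse also maps $P_S\mathbf1$ to $\mathbf1$. Each $\Phi_v$ is thus a convex combination of the $y_i$, hence a quantile function of norm at most $M$. If one example $(v,y)$ is replaced by $(v',y')$, the new solution $\Phi'$ satisfies
\[
(P_S+\gamma L)(\Phi-\Phi')=\frac1m\big[e_v(y-\Phi'_v)-e_{v'}(y'-\Phi'_{v'})\big].
\]
By Lemma~\ref{lem:dimension}, the entries of the inverse are at most $1+\Res/\gamma$. Each cost therefore changes by at most
\begin{equation}\label{eq:beta}
\beta=16M^2(1+\Res/\gamma)/m .
\end{equation}
By \cite{BKZ20}, a rule with this stability and costs in $[0,4M^2]$ has error at most $C\beta\log m\log(e/\delta)+CM^2\sqrt{\log(e/\delta)/m}$ with probability $1-\delta$. On the line, the graph thus enters through $(1+\Res/\gamma)/m$ rather than through its square root.
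\end{remark}

\section{A Lower Bound}\label{sec:lower}
In the plane the square root cannot be avoided. For $a\in B$, write $\mu[a]=\frac12(\delta_a+\delta_{-a})$. Such measures are known to have unstable barycenters \cite[\S1.2.3]{CDM24}. We attach many unstable problems to one tree, using paths that nearly decouple them.

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $\gamma>0$, and let $1\le b\le m$ be an integer. There are a weighted tree with
\[
1+\Res/\gamma\le Cb(\log m)^2,\qquad1/(\gamma\lambda_1)\le Cb(\log m)^3,
\]
and a distribution $D$ whose labels are each supported on at most two points of $B$, such that every rule returning an exact minimizer satisfies
\[
\E\big[R_D(f_S)-R_m(f_S)\big]\ge\frac1{64}\sqrt{\frac bm}.
\]
\end{theorem}
\begin{proof}
Let $h=\lceil\log_4(100\sqrt m)\rceil$. The tree has a center $o$ and $b$ paths $(j,0),\dots,(j,h)$, $1\le j\le b$, with $(j,h)$ joined to $o$. Every edge has weight $\omega=1/(2\gamma bh)$. Then $\Res\le2(h+1)/\omega$. Cauchy--Schwarz along the paths gives $\sum_v(g(v)-g(o))^2\le(h+1)^2g^\top Lg/\omega$, so $\lambda_1\ge\omega/(h+1)^2$. This proves both bounds on the tree.

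Choose unit vectors with $a_1+a_2+a_3=0$. Let $D$ give probability $1/(6b)$ to each example $((j,0),\mu[a_l])$, and probability $1/(2bh)$ to each example $((j,t),\delta_0)$ with $t\ge1$.

We first bound $J_D$ from below. The three numbers $a_l\cdot x$ sum to zero, so $\sum_l|a_l\cdot x|\le2|x|$. If $W_2(\nu,\delta_0)=s$, it follows that
\[
\frac13\sum_lW_2^2(\nu,\mu[a_l])\ge1+s^2-\frac23\int\sum_l|a_l\cdot x|\dd\nu\ge1+s^2-\frac43s .
\]
Discard the edges at $o$, and apply the triangle inequality with $\delta_0$ on the other edges. This gives $\min J_D\ge\frac12\min F$, where
\[
F(s_0,\dots,s_h)=1+s_0^2-\frac43s_0+\frac1h\sum_{t=1}^h\big[s_t^2+(s_t-s_{t-1})^2\big].
\]
Let $(s_t)$ minimize $F$ over $\R^{h+1}$. The first-order conditions are
\[
s_{h-1}=2s_h,\qquad s_{t-1}=3s_t-s_{t+1}\quad(1\le t<h),\qquad s_0+\frac{s_0-s_1}h=\frac23 .
\]
The first two give $s_t=\beta_ts_h$ with $\beta_h=1$ and $\beta_{t-1}\ge2\beta_t$. The third then gives $s_0\in[1/3,2/3]$, and so $0<s_t\le2^{-t}$.

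For $\mathbf l\in\{1,2,3\}^b$, define $f^{\mathbf l}_{(j,t)}=\mu[s_ta_{l_j}]$ and $f^{\mathbf l}_o=\delta_0$. We have
\begin{equation}\label{eq:tip}
W_2^2(\mu[s_0a_l],\mu[a_{l'}])=1+s_0^2-s_0-s_0\mathbf1\{l=l'\}.
\end{equation}
Hence $J_D(f^{\mathbf l})=\frac12\min F+s_h^2/(2h)\le\min J_D+4^{-h}$. Since $f_S$ minimizes $J_S$, for every $\mathbf l$ we get
\begin{equation}\label{eq:compare}
R_D(f_S)-R_m(f_S)=J_D(f_S)-J_S(f_S)\ge R_D(f^{\mathbf l})-R_m(f^{\mathbf l})-4^{-h}.
\end{equation}

Let $N_{jl}$ count the occurrences of $((j,0),\mu[a_l])$ in $S$. The average of $R_D(f^{\mathbf l})-R_m(f^{\mathbf l})$ over $\mathbf l$ has expectation zero. By \eqref{eq:tip}, the maximum over $\mathbf l$ exceeds this average by
\[
\frac{s_0}m\sum_{j=1}^b\Big(\max_lN_{jl}-\frac13\sum_lN_{jl}\Big)
\ge\frac1{9m}\sum_{j=1}^b|N_{j1}-N_{j2}| .
\]
The variable $X=N_{j1}-N_{j2}$ is a sum of $m$ independent symmetric variables with values in $\{0,\pm1\}$. Its variance is $q=m/(3b)\ge1/3$, and $\E X^4\le q+3q^2\le6q^2$. H\"older's inequality gives $\E|X|\ge q^{3/2}/(\E X^4)^{1/2}\ge\sqrt{m/(18b)}$. Maximizing \eqref{eq:compare} over $\mathbf l$ and taking expectations, we obtain
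\[
\E\big[R_D(f_S)-R_m(f_S)\big]\ge\frac1{9\sqrt{18}}\sqrt{\frac bm}-\frac1{100\sqrt m}
\ge\frac1{64}\sqrt{\frac bm}.\qedhere
\]
\end{proof}

On these trees the upper and lower bounds agree up to logarithms for every $b$ between $1$ and $m$. This holds whether the upper bound is expressed through $\Res$ or through $\lambda_1$. Moreover, a uniformly $\beta$-stable rule has $|\E[R_D(f_S)-R_m(f_S)]|\le\beta$ \cite{BE02}. Every selection of minimizers thus has $\beta\ge\frac1{64}\sqrt{b/m}$, whereas \eqref{eq:beta} would give $\beta\le Cb(\log m)^2/m$. The one-dimensional stability estimate therefore fails for $d\ge2$.

\section{Conclusion}
We have shown that Wasserstein propagation on graphs and hypergraphs generalizes in every dimension, with a bound that does not grow with the number of vertices. For the $2$-Wasserstein distance, this settles the question on higher-dimensional labels raised in \cite{GAHE19}. The network enters only through the effective dimension of scalar Laplacian regression, and the bound is optimal up to logarithms for $d=2,3,4$. We have not addressed (i) lower bounds for arbitrary labels when $d\ge5$, (ii) the correct logarithmic factors, or (iii) other Wasserstein exponents, for which the orthogonal decomposition behind Proposition~\ref{prop:transport} is not available.

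\end{document}
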